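# The Communication Threshold of Multi-Agent Submodular Coordination: Exponential Lower Bounds and a Sensing Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent submodular coordination, each of $N$ agents selects one of $K$ actions so as to maximize a common monotone submodular function of curvature at most $c$. Each agent can evaluate only the marginal gains of its own actions. Efficient algorithms reach the ratio $1-c/e$, but the evidence that this is optimal concerns running time and query counts. It leaves open whether more powerful agents could do better with few messages.

We prove that they cannot. For fixed $\varepsilon>0$ and $N,K\ge\mathrm{poly}(1/\varepsilon)$, the ratio $1-c/e-\varepsilon$ costs $O(N\log K)$ bits, while $1-c/e+\varepsilon$ costs $2^{\Omega(N\log K)}$ bits. This holds with unlimited local computation, unlimited queries and a complete network.

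We then let each agent also evaluate the actions of its neighbors in a sensing graph. For fixed $c>0$, communication polynomial in $N$ and $K$ beats $1-c/e$ by a constant on a class of sensing graphs if and only if the class has bounded fractional domination number. The negative half of this dichotomy uses $K$ exponential in $N$. For large constant $K$, we prove hardness whenever each agent senses at most $N^{1-\Omega(1)}$ agents.

## 1 Introduction

Robots that track targets or monitor an area share one objective, but each robot observes only a part of it. Zhang et al. (2025a) study this situation as multi-agent online submodular maximization (MA-OSM), in which every agent has a *local marginal oracle* for its own actions. They raised the approximation ratio from the $\frac1{1+c}$ of Xu et al. (2023) to $\frac{1-e^{-c}}{c}$, on any connected network. Zhang et al. (2025b) later reached $1-c/e$, which matches the value-query bound of Sviridenko et al. (2017).

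Centralized hardness results do not show that $1-c/e$ is the limit of *coordination*, for two reasons.

**i) They restrict a different resource.** A query bound does not constrain agents that may inspect their oracles freely. The coverage instances behind NP-hardness (Feige, 1998) can even be solved almost exactly with polynomial communication (Appendix A).

**ii) Local oracles overlap.** An agent sees every term of the objective in which it takes part. Communication bounds for players with private objectives therefore do not apply.

This leads to the following question.

> *Can agents with unlimited computing power beat $1-c/e$ with polynomial communication, and how much must they be able to sense to do so?*

Our contributions are as follows.

- With own-action oracles and $N,K\ge\mathrm{poly}(1/\varepsilon)$, a gain of $\varepsilon$ over $1-c/e$ requires $K^{\Omega(\varepsilon^{12}N)}$ bits. For fixed $\varepsilon$, this is a constant power of the number of joint actions. Online algorithms with polynomial bandwidth therefore suffer linear regret above the threshold for exponentially many rounds, even in a static environment.
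- For general sensing graphs, the deciding parameter is the fractional domination number $\tau$. For large $\tau$ and $K\ge2^N$, a gain of $\varepsilon$ requires $K^{\Omega(\varepsilon^{12}\tau)}$ bits.
- For bounded $\tau$ and fixed $c>0$, a new branching greedy algorithm beats $1-c/e$ by a constant with $O(N^2\log K)$ bits, using unlimited local computation.

| Oracles | Ratio | Communication | Conditions | Reference |
|---|---|---|---|---|
| own actions | $\frac{1-e^{-c}}c$ | $NK$ reals per link and round | online | Zhang et al. (2025a) |
| own actions | $1-\frac ce$ | $NK$ reals per link and round | online | Zhang et al. (2025b) |
| own actions | $1-\frac ce+\varepsilon$ | $K^{\Omega(\varepsilon^{12}N)}$ bits needed | $N,K\ge\mathrm{poly}(1/\varepsilon)$ | Theorem 3 |
| sensing graph | $1-\frac ce+\varepsilon$ | $K^{\Omega(\varepsilon^{12}\tau)}$ bits needed | $\tau\ge\mathrm{poly}(1/\varepsilon)$, $K\ge2^N$ | Theorem 4 |
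| sensing graph | $1-\frac ce+\Omega(1)$ | $O(N^2\log K)$ bits suffice | $\tau$ bounded, $c>0$ fixed | Theorem 5 |

*Table 1: Earlier guarantees and the results of this paper.*

**Related Work.** Gharesifard and Smith (2017) and Grimsman et al. (2018) relate the performance of the greedy rule to an information graph. Our lower bounds apply to all protocols.

The closest earlier work is by Dobzinski and Vondrák (2013). They introduced multi-peak submodular functions and combined them with set disjointness, following Nisan (2002). For a sum of private submodular functions under a cardinality constraint, they showed that beating $3/4$ needs exponential communication. We follow their plan, with a new multi-peak construction and a reduction that tolerates overlapping knowledge. Near a single peak, our function resembles the value-oracle instances of Nemhauser and Wolsey (1978) and Vondrák (2013). The list-decoding step is in the spirit of Feige (1998).

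Our algorithm builds on continuous greedy (Calinescu et al., 2011), run in passes as in Golovin et al. (2014). It separates a modular part as in Sviridenko et al. (2017) and Feldman (2021). Filmus and Ward (2012) obtained a gain of similar factorial size for coverage over matroids of fixed rank.

## 2 Preliminaries and Problem Formulation

**Notations.** We write $[n]=\{1,\dots,n\}$ and $f(X\mid S)=f(X\cup S)-f(S)$. The indicator vector of $S$ is $\mathbf 1_S$, and $\log$ has base two.

**Submodularity and curvature.** Let $\mathcal F_c$, for $c\in[0,1]$, be the class of monotone submodular functions with $f(\emptyset)=0$ and
$$f(a\mid S)\ge(1-c)f(\{a\})\qquad\text{for all }a\notin S.$$
This class is closed under averaging. The multi-linear extension is $F(x)=\mathbb E_{R\sim x}f(R)$, where $R$ contains each $a$ independently with probability $x_a$.

We use two published results.

**Fact 1** (Rounding; Zhang et al., 2025a, Appendix D). *Let $f$ be monotone submodular on a disjoint union of sets $\mathcal V_i$, and let $x$ restrict to a probability vector on each $\mathcal V_i$. Drawing one element from each $\mathcal V_i$ independently according to $x$ gives expected value at least $F(x)$.*

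**Fact 2** (Number-on-the-forehead disjointness; Sherstov, 2014). *Let $I_1,\dots,I_p$ be subsets of an $M$-element set, with $p\ge2$. Player $u$ sees all of them except $I_u$. A randomized blackboard protocol that decides whether $\bigcap_uI_u=\emptyset$ with error at most $1/3$ needs $\Omega(\sqrt M/(p2^p))$ bits.*

### 2.1 Problem Formulation

Agent $i\in[N]$ owns a set $\mathcal V_i$ of $K\ge2$ actions. These sets are disjoint and their union is $\mathcal V$. A *joint action* contains one action of each agent, and $\mathrm{OPT}$ is the largest value of a joint action.

A public *sensing graph* assigns to each agent $i$ a set $P_i\subseteq[N]$ with $i\in P_i$. Agent $i$ knows $f(a\mid S)$ for every action $a$ of an agent in $P_i$ and every $S\subseteq\mathcal V$. The model of Zhang et al. (2025a) is the *own-action* case $P_i=\{i\}$. The *fractional domination number* is
$$\tau=\min\Big\{\sum_v\lambda_v:\ \lambda\ge0,\ \sum_{v:\,i\in P_v}\lambda_v\ge1\text{ for all }i\Big\}.\tag{1}$$

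A *protocol* uses a public blackboard, randomness and unlimited local computation. Each step is of one of two kinds:

- One agent writes one bit.
- The agents hold a *trial*. Each picks an action, and everyone learns the joint action and its exact value.

The public history determines which step comes next. At the end, each agent outputs an action. The *cost* is the worst-case number of steps. The blackboard can simulate message passing over any network.

We call a protocol *$\varepsilon$-improving*, for $\varepsilon\in(0,1)$, if its expected output value is at least $(1-c/e+\varepsilon)\mathrm{OPT}$ for every $f\in\mathcal F_c$ with $\frac12\le\mathrm{OPT}\le1$.

In MA-OSM, the agents play a joint action $S_t$ in round $t$ and then receive their oracles for $f_t$. The dynamic $\alpha$-regret is
$$\mathbf{Reg}_\alpha(T)=\sum_{t=1}^T\big(\alpha\,\mathrm{OPT}(f_t)-f_t(S_t)\big).$$

## 3 Multi-Peak Functions and their Properties

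We need a submodular function that is nearly $1$ on exponentially many prescribed sets, and at most about $1-1/e$ on sets of the same size that resemble none of them. Throughout, $1/\delta\ge12$ is an integer and $\mu=\delta^7/2000$.

**Theorem 1** (Proof in Appendix B). *Let $s\ge1/\delta$. Let $\mathcal C$ be a family of $s$-element subsets of a finite set $U$, any two of which share at most $\mu s$ elements. There is a monotone submodular $g:2^U\to[0,1]$ with $g(\emptyset)=0$ such that:*

1. *$g(\{a\})\le1/s$ for all $a\in U$;*
2. *$g(C)\ge1-4\delta$ for all $C\in\mathcal C$;*
3. *$g(S)\le1-1/e+\delta$ if $|S|\le s$ and $|S\cap C|\le\delta s$ for all $C\in\mathcal C$;*
4. *$g(S)$ depends on $\mathcal C$ only through $\{C\in\mathcal C:|S\cap C|>\delta s/2\}$.*

**Remark 1.** Dobzinski and Vondrák place their peaks in disjoint regions of the cube. Here many peaks may be active at one point. Adding their contributions breaks submodularity only on pairs of elements that lie in two active peaks. Such intersections are tiny, so a strongly concave correction on them costs almost nothing.

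## 4 Methodology

The oracle of agent $i$ reveals all of $f$ except its restriction to the actions of the other agents. That restriction can be regarded as written on the agent's forehead. Section 4.1 turns this observation into lower bounds, and Section 4.2 gives the complementary algorithm.

### 4.1 Reduction from Number-on-the-Forehead Disjointness

Set $\delta=1/\lceil12/\varepsilon\rceil$ and $r=2/\delta$.

**Definition 1.** Take disjoint groups of agents $\mathcal N_1,\dots,\mathcal N_r$, and give each of their members a *position* in $[m]$. A *squad* is a subset of one group with exactly one agent in each position. A *layout of width $m$* consists of these data, a distribution $\mathcal D_j$ on the squads of each group $\mathcal N_j$, and sets of agents $D_1,\dots,D_p$ with $p\ge2$, such that:

- **(L1)** For every agent $i$, the set $P_i\cap\bigcup_j\mathcal N_j$ lies in some $D_u$.
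- **(L2)** For all $j$ and $u$, a squad drawn from $\mathcal D_j$ meets $D_u$ with probability at most $\delta^4/16$.

Let $n_{\rm sq}$ be the total number of squads of positive probability.

**Theorem 2** (Proof in Appendix C). *Suppose that a layout of width $m$ exists and $K\ge(e/\mu)^2$. For every $c\in[0,1]$, every $\varepsilon$-improving protocol satisfies*
$$\mathrm{cost}+1=\Omega\left(\frac{\varepsilon\,K^{\mu m/4}}{p\,2^p\,\big(N\log K+p\,n_{\rm sq}/\delta\big)}\right),\tag{2}$$
*with an absolute implied constant.*

Suitable layouts give the main lower bounds. Below, $A$ is a sufficiently large absolute constant.

**Theorem 3** (Proof in Appendix D). *With own-action oracles and $N,K\ge A\varepsilon^{-17}$, every $\varepsilon$-improving protocol has cost at least $K^{\varepsilon^{12}N/A}$.*

**Corollary 1** (Proof in Appendix D). *Under the assumptions of Theorem 3, consider an MA-OSM algorithm that communicates at most $b$ bits per round. If $T(b+1)<K^{\varepsilon^{12}N/A}$, there is an $f\in\mathcal F_c$ with $\mathrm{OPT}\le1$ such that, on the constant sequence $f_t=f$,*
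$$\mathbb E\,\mathbf{Reg}_{1-c/e+2\varepsilon}(T)\ge\varepsilon T/2 .$$
*This holds even if all agents observe each played joint action and its value.*

**Remark 2.** The optimal joint action never changes in Corollary 1, so the regret is not caused by a changing environment. For fixed $\varepsilon$, the exponent in Theorem 3 has the right order, because $K^N$ trials find an optimum.

**Theorem 4** (Proof in Appendix D). *Consider any sensing graph and any $\varepsilon$-improving protocol.*

1. *If $\tau\ge A\varepsilon^{-12}$ and $K\ge2^N$, the cost is at least $K^{\varepsilon^{12}\tau/A}$.*
2. *Let $0<\eta'<\eta<1$. If all $|P_i|\le N^{1-\eta}$, $K\ge A\varepsilon^{-14}$, and $N$ is large enough in terms of $\varepsilon,\eta,\eta'$, the cost is at least $K^{N^{\eta'}}$.*

### 4.2 Multi-Agent Branching Greedy

Normalize an optimal solution of (1) to a distribution $\lambda$ on agents. For $v\sim\lambda$, each agent lies in $P_v$ with probability at least $1/\tau$. A *block action* of $v$ consists of one action for each agent in $P_v$.

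Let $\ell$ be the modular function with $\ell(a)=f(a\mid\mathcal V\setminus\{a\})$, and put $h=f-\ell$. For a set $Y$ of actions of agents in $P_v$, define
$$H_v(Y,x)=\mathbb E\,h(Y\cup R_v),$$
where $R_v$ is the part of $R\sim x$ owned by agents outside $P_v$.

Fix integers $1\le L\le Q$. A *node* is a set $J\subseteq[Q]$ with $|J|\le L$, and its weight is $Q^{-|J|}$. Put
$$W_j=\binom QjQ^{-j},\qquad W=\sum_{j=0}^LW_j .$$
For a nonempty node $J$, let $b_J$ be the total weight of the nodes that have $J$ as an initial segment, including $J$ itself.

In Algorithm 1, each agent $v$ grows a tree of block actions, and all agents build one fractional solution against these trees.

**Algorithm 1: Multi-Agent Branching Greedy**

1. Set $x=0$, and set $Y_{v,\emptyset}=\emptyset$ for all $v$.
2. For $t=1,\dots,Q$, let $\mathcal J_t=\{J\subseteq[t-1]:|J|<L\}$ and do the following.
   - **(a)** For $i=1,\dots,N$ in turn, agent $i$ announces an $a\in\mathcal V_i$ maximizing
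   $$\sum_{v:\,i\notin P_v}\lambda_v\Big(\sum_{J\in\mathcal J_t}Q^{-|J|}\,\partial_aH_v(Y_{v,J},x)+W\ell(a)\Big),$$
   and $x_a$ increases by $1/Q$.
   - **(b)** For each $v$ and each $J\in\mathcal J_t$, put $J'=J\cup\{t\}$. Agent $v$ announces a block action $X=X_{v,J'}$ maximizing
   $$Q^{-|J'|}\big(H_v(Y_{v,J}\cup X,x)-H_v(Y_{v,J},x)\big)+b_{J'}\ell(X).$$
   Set $Y_{v,J'}=Y_{v,J}\cup X_{v,J'}$.
3. Draw $v\sim\lambda$. Agent $v$ announces a block action $X$ maximizing $H_v(X,x)-H_v(\emptyset,x)+\ell(X)$. The agents in $P_v$ play $X$. The others draw their actions independently from $x$.

Each maximization uses only the blackboard and the oracle of the agent performing it.

**Theorem 5** (Proof in Appendix E). *Algorithm 1 holds no trials and writes at most $(QN+2^Q\sum_v|P_v|)\lceil\log K\rceil$ bits. For every $f\in\mathcal F_c$, its expected value is at least*
$$\Big(1-\frac{c}{W+cW_L/\tau}\Big)\mathrm{OPT}.$$

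**Remark 3.** Taking $L=Q=\lceil1/\varepsilon\rceil$ gives $W=(1+1/Q)^Q\ge e/(1+\varepsilon)$. With own-action oracles, the ratio $1-c/e-\varepsilon$ therefore costs $O_\varepsilon(N\log K)$ bits. This ratio is not new. The new part of Theorem 5 is the term $cW_L/\tau$.

**Corollary 2** (Sensing dichotomy; proof in Appendix E). *Fix $c\in(0,1]$ and a class $\mathcal G$ of sensing graphs. The following are equivalent.*

1. *There are $\varepsilon>0$ and a polynomial $\pi$ such that, for every graph in $\mathcal G$ and every $K$, some protocol of cost at most $\pi(N,K)$ has ratio $1-c/e+\varepsilon$ on $\mathcal F_c$.*
2. *The fractional domination number is bounded on $\mathcal G$.*

**Remark 4.** If the agents are divided among $k$ parties that each pool their oracles, then $\tau\le k$. Hence, for $c>0$, no simulation of the agents by a fixed number of parties can prove Theorem 3 for all $\varepsilon$. In particular, a two-party cut argument cannot.

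## 5 Conclusions and Future Work

With own-action oracles and many agents and actions, the communication needed for coordination jumps from linear to exponential at $1-c/e$. Wider sensing moves this threshold exactly when the sensing sets admit a fractional cover of bounded weight.

Three questions remain. We do not determine the threshold for a fixed small $K$, such as $K=2$. We do not know whether Corollary 2 persists when $K$ is polynomial in $N$. Finally, our hard objectives have exponentially long descriptions, and it would be useful to know which natural classes besides coverage escape the lower bound.

## Appendix A. Additional Discussions

Weighted coverage functions include the tracking objective of Zhang et al. (2025a). They are easy in our model, by the sampling idea of Badanidiyuru et al. (2012).

**Proposition 1.** *For weighted coverage functions with $f(\mathcal V)\le1$ and own-action oracles, $\mathrm{poly}(N,K,1/\varepsilon)$ bits suffice to reach value $\mathrm{OPT}-\varepsilon$.*

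*Proof.* Write $f(S)=\sum_{\emptyset\ne Z\subseteq\mathcal V}\omega_Z\mathbf 1[S\cap Z\ne\emptyset]$, with $\omega\ge0$ and $\sum_Z\omega_Z\le1$. For $a\in Y$ we have $f(a\mid\mathcal V\setminus Y)=\sum_{a\in Z\subseteq Y}\omega_Z$. By Möbius inversion, agent $i$ knows $\omega_Z$ whenever $Z$ meets $\mathcal V_i$.

Assign each $Z$ to the first such agent, so that $f=\sum_if^i$. Then $f^i(S)$ is the probability that $S$ meets a certain random set, which may be empty. By Hoeffding's inequality and a union bound, some list of $O(N^3\log K/\varepsilon^2)$ sets approximates $f^i$ within $\varepsilon/(2N)$ on all joint actions. Each agent publishes such a list, using $NK$ bits per set. All agents then select the same maximizer of the sum of the approximations. ∎

## Appendix B. Proof of Theorem 1

For $x\in[0,1]^U$ and $Z\subseteq U$, put $y_Z=\frac1s\sum_{a\in Z}x_a$ and $\sigma=y_U$. Write $\mathsf D_a=s\,\partial/\partial x_a$, so that $\mathsf D_ay_Z=\mathbf 1[a\in Z]$.

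**Lemma 1.** *Let $\mathcal C$ be any family of $s$-sets with pairwise intersections at most $\mu s$, and let $\beta\in\{1,3/\delta\}$. If $\sigma\le\beta$, fewer than $4\beta/\delta$ members of $\mathcal C$ have $y_C>\delta/2$.*

*Proof.* Suppose that $n=4\beta/\delta$ members do, and note that $n\mu\le\delta/2$. Bonferroni's inequality for these members gives
$$\sigma\ge\sum_Cy_C-\sum_{\{C,C'\}}y_{C\cap C'}>\frac{n\delta}2-\frac{n^2\mu}2\ge\frac{n\delta}4=\beta,$$
a contradiction. ∎

**Step 1: the profile of a peak.** Let $\theta=0$ on $(-\infty,1]$, let $\theta=1$ on $[2,\infty)$, and let $\theta(1+u)=6u^5-15u^4+10u^3$ for $u\in[0,1]$. Then $\theta$ is $C^2$, with $0\le\theta'\le2$ and $|\theta''|\le6$. On $[0,1]$ define
$$\rho(y)=\int_0^y\theta(t/\delta)\,dt,\qquad\psi(y)=\int_0^y\frac{\rho(t)}{1-\rho(t)}\,dt .$$
We have $y-2\delta\le\rho(y)\le\max\{y-\delta,0\}$ and $1+\psi'=1/(1-\rho)$. Hence $\psi=0$ on $[0,\delta]$, $\psi'\ge0$, and
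$$0\le\psi''\le(1+\psi')^2\le\delta^{-2},\qquad 1+\psi(1)\ge\int_0^1\frac{dt}{1+2\delta-t}\ge\ln\frac1{2\delta}.\tag{3}$$

**Step 2: adding the peaks.** Let
$$\Lambda=\sigma+\sum_{C\in\mathcal C}\psi(y_C),\qquad G_0=1-e^{-\Lambda}.$$
Since $\mathsf D_a\Lambda=1+\sum_{C\ni a}\psi'(y_C)$, the function $G_0$ is nondecreasing. Moreover,
$$\mathsf D_a\mathsf D_bG_0=e^{-\Lambda}\Big(\sum_{C\ni a,b}\psi''(y_C)-\mathsf D_a\Lambda\,\mathsf D_b\Lambda\Big).$$
Let $t$ be the number of sets $C\ni a,b$ with $y_C>\delta$. Only these contribute to the sum. If $t\ge1$, then by (3) the product $\mathsf D_a\Lambda\,\mathsf D_b\Lambda$ is at least any one of the terms, and each of the other $t-1$ terms is at most $\delta^{-2}$. As $e^{-\Lambda}\le1$, for every $t\ge0$ we get
$$\mathsf D_a\mathsf D_bG_0\le\binom t2\delta^{-2}.\tag{4}$$

**Step 3: the correction.** From now on we work on the domain $\sigma\le3/\delta$. Summing over unordered pairs of distinct members of $\mathcal C$, define
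$$\Gamma=\frac1{2\delta^2}\sum_{\{C,C'\}}\theta(2y_C/\delta)\,\theta(2y_{C'}/\delta)\,y_{C\cap C'}^2 .$$
A summand and its first two derivatives vanish unless both $y_C$ and $y_{C'}$ exceed $\delta/2$. By Lemma 1, at most $72/\delta^4$ pairs remain.

Write one summand as $\omega z^2$, where $z=y_{C\cap C'}\le\mu$. Then $0\le\omega\le1$, $0\le\mathsf D_a\omega\le8/\delta$ and $|\mathsf D_a\mathsf D_b\omega|\le80/\delta^2$. It follows that
$$\mathsf D_a(\omega z^2)\le10\mu,\qquad \mathsf D_a\mathsf D_b(\omega z^2)\ge2\omega\,\mathbf 1[a,b\in C\cap C']-80\mu^2/\delta^2.$$
The second bound drops the nonnegative term $2z(\mathsf D_a\omega\,\mathsf D_bz+\mathsf D_b\omega\,\mathsf D_az)$. Every pair among the $t$ sets of Step 2 has $\omega=1$. Summing, and using $\mu=\delta^7/2000$, gives
$$0\le\Gamma\le\frac{36\mu^2}{\delta^6}\le\delta,\qquad \mathsf D_a\Gamma\le\frac{360\mu}{\delta^6}\le\frac\delta4,\tag{5}$$
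$$\mathsf D_a\mathsf D_b\Gamma\ge\binom t2\delta^{-2}-\frac{2880\mu^2}{\delta^8}\ge\binom t2\delta^{-2}-\frac{\delta^2}4.\tag{6}$$

Let $q(\sigma)=\delta\sigma-\delta^2\sigma^2/8$. On the domain, $q'\ge\delta/4$ and $q''=-\delta^2/4$. By (4)–(6), the function
$$G=G_0-\Gamma+q(\sigma)$$
satisfies $\mathsf D_aG\ge0$ and $\mathsf D_a\mathsf D_bG\le0$ there. Also $G(0)=0$, and $G\ge\frac32-\delta\ge1$ when $2/\delta\le\sigma\le3/\delta$.

**Step 4: the set function.** Put $g(S)=\min\{1,G(\mathbf 1_S)\}/(1+\delta)$ if $|S|\le3s/\delta$, and $g(S)=1/(1+\delta)$ otherwise.

It suffices to check monotonicity and submodularity on the four sets $S$, $S\cup\{a\}$, $S\cup\{b\}$, $S\cup\{a,b\}$. If $|S|\ge2s/\delta$, all four values are equal. Otherwise the whole square lies in the domain. There $G$ is monotone and submodular, and truncation at $1$ preserves these properties.

We verify the four claims.

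1. For a singleton, every $y_C\le1/s\le\delta$. So $\Lambda=1/s$ and $G\le(1+\delta)/s$.
2. At $\mathbf 1_C$ we have $\Lambda\ge1+\psi(1)$. By (3) and (5), $G\ge1-3\delta$, so $g(C)\ge1-4\delta$.
3. For such a set $S$ we have $\Lambda=\sigma\le1$, so $G\le1-1/e+\delta$.
4. Sets with $y_C\le\delta/2$ contribute to neither $\Lambda$ nor $\Gamma$. ∎

## Appendix C. Proof of Theorem 2

**The code.** Let $d=\lfloor\mu m\rfloor+1$. The number of words in $[K]^m$ that agree with a given word in at least $d$ positions is at most
$$\binom mdK^{m-d}\le(e/\mu)^dK^{m-d}\le K^{m-d/2}.$$
Greedy selection therefore gives a code $\mathcal W\subseteq[K]^m$ of size $M\ge K^{\mu m/2}$ whose distinct words agree in at most $\mu m$ positions.

Identify each $\mathcal V_i$ with $[K]$. A word $w$ prescribes action $w_j$ to every agent in position $j$.

**The objective.** Let $I_1,\dots,I_p\subseteq\mathcal W$ be a disjointness instance. A random *panel* is $E=B_1\cup\dots\cup B_r$, where the squads $B_j\sim\mathcal D_j$ are independent. It has $s=rm\ge1/\delta$ agents. Let $U_E$ be the set of all their actions, and let $C_{E,w}$ be the $s$ actions that $w$ prescribes to them. Define
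$$I_E=\{w\in\mathcal W:\ w\in I_u\text{ for every }u\text{ with }D_u\cap E=\emptyset\}.$$
Apply Theorem 1 to $\{C_{E,w}:w\in I_E\}$ to obtain $g_E$, and put
$$f(S)=\mathbb E_E\Big[(1-c)\frac{|S\cap U_E|}s+c\,g_E(S\cap U_E)\Big].$$
For the function in brackets, an action in $U_E$ has singleton value at most $1/s$ and marginal gains at least $(1-c)/s$. Other actions have zero gain. Hence $f\in\mathcal F_c$. Every joint action has value at most $1$.

**Lemma 2.** *The oracle of each agent can be evaluated by one of the $p$ players.*

*Proof.* For agent $i$, choose $u$ by (L1). A marginal gain available to $i$ involves only panels that meet $P_i$. These panels meet $D_u$, so their sets $I_E$ do not depend on $I_u$. ∎

**Lemma 3.** *If $\bigcap_uI_u\ne\emptyset$, then $\mathrm{OPT}\ge1-4\delta$.*

*Proof.* A common word lies in every $I_E$. Play the actions it prescribes and apply Theorem 1(2). ∎

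Given a joint action $S$, say that a squad *lists* $w$ if more than $\delta m/2$ of its agents play the action prescribed by $w$. By Lemma 1 with $\beta=1$, each squad lists at most $4/\delta$ words. Let $\mathcal L(S)$ be the set of words listed by squads of positive probability. It has at most $4n_{\rm sq}/\delta$ elements and does not depend on the sets $I_u$.

**Lemma 4.** *If no word of $\mathcal L(S)$ lies in $\bigcap_uI_u$, then $f(S)\le1-c/e+2\delta$.*

*Proof.* For each $w\in\mathcal L(S)$, fix $u(w)$ with $w\notin I_{u(w)}$. Call $E$ *lit* if $|S\cap C_{E,w}|>\delta s=2m$ for some $w\in I_E$.

Consider such $E$ and $w$. The squads of $E$ that do not list $w$ contribute at most $r\delta m/2=m$ agreements in total. Any single squad contributes at most $m$. So at least two squads of $E$ list $w$.

Since $w\in I_E$ and $w\notin I_{u(w)}$, some squad $B_j$ meets $D_{u(w)}$. Some other squad $B_{j'}$, with $j'\ne j$, lists $w$.

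For fixed $j\ne j'$, condition on $B_{j'}$ and apply (L2) to the independent squad $B_j$, once for each word that $B_{j'}$ lists. A union bound gives
$$\Pr[E\text{ is lit}]\le r^2\cdot\frac4\delta\cdot\frac{\delta^4}{16}=\delta .$$
If $E$ is not lit, then $g_E(S\cap U_E)\le1-1/e+\delta$ by Theorem 1(3). Thus $f(S)\le(1-c)+c(1-1/e+2\delta)$. ∎

**The simulation.** Take an $\varepsilon$-improving protocol. By Lemma 2, the players can simulate all agents.

To simulate a trial, they announce the joint action $S$ with $N\lceil\log K\rceil$ bits. They then announce $\mathbf 1[w\in I_u]$ for all $w\in\mathcal L(S)$ and all $u$. Each of these bits is known to some player, and there are at most $4pn_{\rm sq}/\delta$ of them. If $|S\cap C_{E,w}|>\delta s/2$, then some squad of $E$ lists $w$. By Theorem 1(4), the announced bits therefore determine $f(S)$ exactly.

The players treat the output $S$ as one more trial. They answer "intersecting" exactly when $\mathcal L(S)$ contains a common word. This answer is never given on a disjoint instance.

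On an intersecting instance, let $\gamma$ be the probability of this answer. Lemmas 3 and 4 give
$$(1-c/e+\varepsilon)(1-4\delta)\le\mathbb E f(S)\le1-c/e+2\delta+\gamma .$$
The protocol's guarantee forces $1-c/e+\varepsilon\le1$, so $\gamma\ge\varepsilon-6\delta\ge\varepsilon/2$.

After $\lceil4/\varepsilon\rceil$ independent repetitions, the error is at most $e^{-2}<1/3$. The total communication is at most
$$\lceil4/\varepsilon\rceil\,(\mathrm{cost}+1)\big(N\lceil\log K\rceil+4pn_{\rm sq}/\delta\big).$$
Fact 2 with $\sqrt M\ge K^{\mu m/4}$ yields (2). ∎

## Appendix D. Proofs of Theorem 3, Corollary 1 and Theorem 4

Note that $\delta=\Theta(\varepsilon)$ and $(e/\mu)^2=O(\varepsilon^{-14})$. In every case below, $K$ is large enough for Theorem 2.

**Proof of Theorem 3.** Let $k=16/\delta^4$ and $m=\lfloor N/(rk)\rfloor$. Form $r$ groups, each consisting of $k$ disjoint squads of size $m$. Let $\mathcal D_j$ be uniform on the squads of group $j$, and let the sets $D_u$ be these $rk$ squads.

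Conditions (L1) and (L2) hold, with $p=n_{\rm sq}=rk=O(\varepsilon^{-5})$. The exponent $\mu m/4$ in (2) is $\Omega(\varepsilon^{12}N)$. All other factors together lose at most $K^{O(\varepsilon^{-5}+\log N)}$.

The assumption $N\ge A\varepsilon^{-17}$ gives
$$\varepsilon^{12}N\ge\max\{A\varepsilon^{-5},\,A^{12/17}N^{5/17}\}.$$
For large $A$, the loss in the exponent is therefore at most half of $\mu m/4$, and the theorem follows. ∎

**Proof of Corollary 1.** Choose $t\in[T]$ uniformly with shared randomness. Simulate the first $t-1$ rounds, with one trial per round, and output the joint action of round $t$. This protocol has cost at most $T(b+1)$, so it is not $\varepsilon$-improving. Hence some $f\in\mathcal F_c$ with $\frac12\le\mathrm{OPT}\le1$ satisfies
$$\frac1T\sum_t\mathbb E f(S_t)<(1-c/e+\varepsilon)\mathrm{OPT}.$$
The stated regret is then at least $\varepsilon T\cdot\mathrm{OPT}\ge\varepsilon T/2$. ∎

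**Proof of Theorem 4(1).** By duality in (1), there is a distribution $\nu$ on agents with $\nu(P_v)\le1/\tau$ for all $v$. In particular, each agent has mass at most $1/\tau$.

Let $m=\lfloor\delta^5\tau/64\rfloor\ge1$, so that $1/\tau\le1/(2rm)$. Greedy filling gives $rm$ disjoint bins of agents, each of mass between $1/(2rm)$ and $1/(rm)$. Index the bins by a group in $[r]$ and a position in $[m]$. Let $\mathcal D_j$ draw one agent from each bin of group $j$, in proportion to $\nu$.

Take $D_u=P_u$ for $u\in[N]$, so that (L1) holds. A random squad meets $P_u$ with probability at most $2rm\,\nu(P_u)\le\delta^4/16$, which is (L2).

Here $p=N$ and $n_{\rm sq}\le2^N\le K$. Also $1/\delta\le\tau\le N$. So (2) gives
$$\mathrm{cost}+1\ge K^{\Omega(\varepsilon^{12}\tau)-O(1)},$$
which proves the claim for large $A$. ∎

**Proof of Theorem 4(2).** Put
$$\zeta=\frac{\eta+\eta'}2,\qquad q=\Big\lceil\frac2{\eta-\zeta}\Big\rceil,\qquad k=\frac{16q}{\delta^4},\qquad m=\lceil N^\zeta\rceil .$$
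Choose $rkm$ agents uniformly at random. A given $P_i$ contains at least $q$ of them with probability at most $(|P_i|\,rkm/N)^q=O(N^{-2})$. For large $N$, some choice avoids this event for all $i$.

Arrange the chosen agents into $r$ groups of $k$ disjoint squads, with uniform $\mathcal D_j$. Let the sets $D_u$ be all unions of $q$ of these squads. Then (L1) holds, and (L2) holds because $q/k=\delta^4/16$.

Both $p$ and $n_{\rm sq}$ depend only on $\varepsilon,\eta,\eta'$. So (2) gives $\mathrm{cost}+1\ge K^{\mu N^\zeta/4-O(\log N)}$, which suffices since $\zeta>\eta'$. ∎

## Appendix E. Proofs of Theorem 5 and Corollary 2

**Proof of Theorem 5.** Step 2(a) announces $QN$ actions, and each agent announces at most $2^Q$ block actions. This gives the bit count.

The function $h$ is normalized, monotone and submodular. Since $\ell(S)\ge(1-c)\sum_{a\in S}f(\{a\})\ge(1-c)f(S)$, we have
$$h(S)\le c\,f(S)\qquad\text{for all }S.\tag{7}$$

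Let $O$ be an optimal joint action, let $O_v$ be its part owned by $P_v$, and put $\bar O_v=O\setminus O_v$. Let $x^t$ be the vector after pass $t$, and write $x=x^Q$. Let $\ell_v(x)$ be the sum of $\ell(a)x_a$ over the actions of agents outside $P_v$. Expectations $\mathbb E_v$ refer to $v\sim\lambda$. Define
$$\Delta_v(Y,x)=h(O)-H_v(Y,x),\qquad \Phi_t=\mathbb E_v\sum_{J\subseteq[t],\,|J|\le L}Q^{-|J|}\Delta_v(Y_{v,J},x^t).$$
Then $\Phi_0=h(O)$.

**Step 1: one pass.** The function $H_v$ is affine in each coordinate of $x$, and its partial derivatives do not increase as $x$ grows. Compare each choice in step 2(a) with the agent's action in $O$, and sum over agents. This gives
$$\begin{aligned}
&\mathbb E_v\Big[\sum_{J\in\mathcal J_t}Q^{-|J|}\big(\Delta_v(Y_{v,J},x^{t-1})-\Delta_v(Y_{v,J},x^t)\big)+W\ell_v(x^t-x^{t-1})\Big]\\
&\qquad\ge\frac1Q\,\mathbb E_v\Big[\sum_{J\in\mathcal J_t}Q^{-|J|}\sum_{o\in\bar O_v}\partial_oH_v(Y_{v,J},x^t)+W\ell(\bar O_v)\Big].
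\end{aligned}$$
By submodularity and monotonicity, with $R\sim x^t$,
$$\sum_{o\in\bar O_v}\partial_oH_v(Y,x^t)\ge\mathbb E\,h(\bar O_v\mid Y\cup O_v\cup R_v)\ge\Delta_v(Y\cup O_v,x^t).$$
Comparing the choice in step 2(b) with $O_v$ gives, for $J'=J\cup\{t\}$,
$$Q^{-|J'|}\Delta_v(Y_{v,J}\cup O_v,x^t)\ge Q^{-|J'|}\Delta_v(Y_{v,J'},x^t)+b_{J'}\big(\ell(O_v)-\ell(X_{v,J'})\big).$$
For existing nodes with $|J|=L$, the value $\Delta_v$ does not increase during the pass. Combining these facts and summing over $t$, we obtain
$$h(O)\ge\Phi_Q+\mathbb E_v\Big[W\big(\ell(\bar O_v)-\ell_v(x)\big)+\sum_{J\ne\emptyset}b_J\big(\ell(O_v)-\ell(X_{v,J})\big)\Big].\tag{8}$$

**Step 2: collapsing the tree.** Maximizing over block actions, define
$$d_v=\max_X\big[H_v(X,x)-H_v(\emptyset,x)+\ell(X)\big]-\ell(O_v).$$
Taking $X=O_v$ shows that $d_v\ge H_v(O_v,x)-H_v(\emptyset,x)\ge0$.

The set $Y_{v,J}$ is the union of the $X_{v,J'}$ over the nonempty initial segments $J'$ of $J$. By submodularity,
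$$\Delta_v(Y_{v,J},x)\ge\Delta_v(\emptyset,x)-\sum_{J'}\big(d_v+\ell(O_v)-\ell(X_{v,J'})\big).$$
Insert this into (8). The terms $\ell(O_v)-\ell(X_{v,J})$ cancel by the definition of $b_J$. Moreover, $jW_j\le W_{j-1}$, so
$$\sum_{J\ne\emptyset}b_J=\sum_{j=1}^LjW_j\le W-W_L .$$
Therefore
$$h(O)\ge W\,\mathbb E_v\big[\Delta_v(\emptyset,x)+\ell(\bar O_v)-\ell_v(x)-d_v\big]+W_L\,\mathbb E_vd_v .$$
The bracket equals $\mathrm{OPT}-\mathrm{val}_v$, where $\mathrm{val}_v=\max_X\mathbb E f(X\cup R_v)$ and $R\sim x$. Writing $\xi=\mathrm{OPT}-\mathbb E_v\mathrm{val}_v$, we get
$$h(O)\ge W\xi+W_L\,\mathbb E_vd_v .\tag{9}$$

Fact 1, applied to the agents outside $P_v$, shows that the algorithm's expected value is at least $\mathrm{OPT}-\xi$. Applied to the agents inside $P_v$, it shows that $F(x)\le\mathrm{val}_v$ for each $v$. Hence $F(x)\le\mathrm{OPT}-\xi$.

**Step 3: using the fractional cover.** Write $O=\{o_1,\dots,o_N\}$ with $o_i\in\mathcal V_i$. For any set $R$, submodularity gives
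$$h(O_v\mid R)\ge\sum_{i\in P_v}h\big(o_i\mid R\cup\{o_1,\dots,o_{i-1}\}\big).$$
Each $i$ lies in $P_v$ with probability at least $1/\tau$, so $\mathbb E_vh(O_v\mid R)\ge h(O\mid R)/\tau$. Now take $R\sim x$, and use $R_v\subseteq R$ and (7):
$$\mathbb E_vd_v\ge\frac{h(O)-\mathbb E\,h(R)}\tau\ge\frac{h(O)-c(\mathrm{OPT}-\xi)}\tau .$$
Substitute this into (9). Since $W_L\le1\le\tau$ and $h(O)\le c\,\mathrm{OPT}$,
$$\Big(W+\frac{cW_L}\tau\Big)\xi\le\Big(1-\frac{W_L}\tau\Big)h(O)+\frac{W_L}\tau\,c\,\mathrm{OPT}\le c\,\mathrm{OPT}.$$
This proves the theorem. ∎

**Proof of Corollary 2.** Suppose that $\tau\le\tau_0$ on $\mathcal G$, and take $L=\lceil\tau_0/c\rceil$. Then $W+cW_L/\tau\ge W+W_L/L$. As $Q\to\infty$, the right side tends to
$$\sum_{j=0}^L\frac1{j!}+\frac1{L\cdot L!}>e .$$
So some $Q$ depending only on $c$ and $\tau_0$ gives a ratio above $1-c/e$ by a constant, at cost $O(N^2\log K)$.

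Conversely, suppose that $\tau$ is unbounded on $\mathcal G$, and fix $\varepsilon$ and $\pi$. For $K=2^N$ we have $\pi(N,K)\le K^a$ for some constant $a$. Choose a graph in $\mathcal G$ with $\varepsilon^{12}\tau/A>\max\{a,1\}$. By Theorem 4(1), no protocol of cost at most $\pi(N,K)$ has ratio $1-c/e+\varepsilon$ on this graph. ∎
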